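\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\Tbar}{\overline{\Theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Eigenvalue Shrinkage at Exponentially High Confidence\\ in the Semicircle Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donoho and Feldman found the eigenvalue shrinker with the smallest limiting Frobenius loss in the spiked covariance model as $p\to\infty$ and $p/n\to0$, and in the spiked Wigner model. With $r$ spikes, its worst-case normalized squared loss tends to $2r$. We ask how unlikely \emph{any} estimator can make a squared loss above a level $L>2r$.

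For Gaussian data or GOE noise, fixed rank, and bounded normalized spikes, we determine the minimax exponential rate of this probability for every $r$ and $L$. The rate has a phase transition. For $L/r\le2.55$ it is the chi-squared rate suggested by counting parameters. For $L/r\ge3.50$ it is the strictly smaller rate at which $r$ supercritical spikes all fail to leave the bulk.

In both ranges an explicit shrinker is optimal. It moves from the Donoho--Feldman rule to soft thresholding as $L$ grows. The rank-aware Donoho--Feldman estimator is strictly suboptimal for $L/r\ge2.88$, and for large $L$ its exponent can be improved by a factor of at least $2.6$. Dependence on $L$ cannot be avoided: no estimator is optimal at all levels.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, with empirical covariance $S=n^{-1}\sum_i x_ix_i'$. When $p\to\infty$ and $\gamma_n=p/n\to0$, the noise in $S$ has operator norm of order $\sqrt{\gamma_n}$. We therefore write
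\begin{equation}\label{cov}
\Sigma=I+\sqrt{\gamma_n}\,\Theta,\qquad Y=\frac{S-(1+\gamma_n)I}{\sqrt{\gamma_n}},
\end{equation}
where $\Theta$ has rank at most $r$. Its nonzero eigenvalues $\theta_i$ are the \emph{spikes}. The matrix $Y$ behaves much like an observation from the \emph{spiked Wigner model}
\begin{equation}\label{wig}
Y=\Theta+W,
\end{equation}
where $W$ is a $p\times p$ GOE matrix, with density proportional to $\exp(-p\tr W^2/4)$. In both models the bulk of the spectrum follows the semicircle law on $[-2,2]$.

\subsection{Shrinkage in the Semicircle Limit}

Donoho and Feldman \cite{DF}, building on the proportional-growth theory of Donoho, Gavish, and Johnstone \cite{DGJ}, derived optimal shrinkers for (\ref{cov}) and (\ref{wig}). Under Frobenius loss their rule is
\[
\eta_0(y)=\sign(y)\sqrt{(y^2-4)_+}\,,
\]
which also arises in singular value shrinkage \cite{SN,GD}. For nonnegative spikes they apply it to the $r$ largest eigenvalues $y_i$ of $Y$, with eigenvectors $v_i$:
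\begin{equation}\label{DFest}
\That^{\,r}=\sum_{i=1}^r\eta_0(y_i)v_iv_i'.
\end{equation}
A spike $\theta$ contributes $2-\theta^{-2}$ to the limiting squared loss if $\theta>1$, and $\theta^2$ otherwise. The worst case is $2r$, approached as the spikes diverge.

\subsection{How Rare Can Failure Be?}

A limiting loss does not say how often the loss is much larger. Fix $L>2r$, and say that an estimator \emph{fails} if $\|\That-\Theta\|_F^2>L$. We measure probabilities on the scale $\exp(-p\cE/4)$ and call $\cE$ an \emph{exponent} or \emph{cost}. Two mechanisms can force failure.

\begin{enumerate}
\item \emph{Tangential noise.} The direction of a very large spike has about $p$ free parameters, and the squared error in estimating that spike is about $(2/p)\chi^2_p$. Raising this error to $x$ costs
\[
T(x)=x-2-2\log(x/2)\quad(x\ge2),\qquad T(x)=0\quad(x\le2).
\]
\item \emph{Hiding.} A supercritical spike $\theta=\sqrt x$ may produce no outlier, so that all of it is lost. This costs
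\[
H(x)=x-4\sqrt x+3+\log x\quad(x\ge1),\qquad H(x)=0\quad(x\le1).
\]
\end{enumerate}
Both functions are convex. On $(2,\infty)$ the difference $H-T$ starts positive and has derivative $(3-2\sqrt x)/x$. It has a single zero $a_0\approx2.872$, beyond which hiding is cheaper. Allowing each spike to use either mechanism gives
\begin{equation}\label{Er}
E_1=\min(T,H),\qquad E_r(L)=\min\Big\{\sum_{i=1}^rE_1(L_i):\ L_i\ge0,\ \sum_{i=1}^rL_i=L\Big\}.
\end{equation}
The function $E_r$ is continuous, vanishes on $[0,2r]$, and increases strictly thereafter.

A particular estimator can fail in further ways. Noise may create spurious outliers, displace genuine ones, or split a spike among several of them. Our main result is that a suitable shrinkage estimator guards against all of these at once.

\subsection{Earlier Work}

The large deviations we use are known. Ma\"ida \cite{Maida} treated the top eigenvalue of a rank-one deformed GOE, which yields the cost $H$. Biroli and Guionnet \cite{BG} found the joint rate function of that eigenvalue and its eigenvector overlap; the function $I$ of Section \ref{sec2} is this rate in other coordinates. Guionnet and Husson \cite{GH}, extending Guionnet and Ma\"ida \cite{GM}, evaluated spherical integrals of finite rank. These papers do not optimize over estimators.

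On the statistical side, Donoho and Gavish \cite{DG} bounded the minimax mean squared error of low-rank denoising from below by a parameter count. Ma, Verchand, and Samworth \cite{MVS} developed lower bounds for minimax quantiles, and Esposito \cite{Esp} recently obtained such quantiles for a bounded-energy model of low-rank denoising. Those quantile bounds hold up to universal constants, a precision at which $T$ and $H$ are indistinguishable for large $L$. The idea of reducing a large-deviation decision problem to a deterministic one is developed in general by Puhalskii and Spokoiny \cite{PS}. We know of no earlier determination of the minimax exponent in a spiked matrix model.

\subsection{Our Contributions}

All results concern Frobenius loss, fixed $r$, and spikes bounded by an arbitrary constant. They hold in model (\ref{wig}), and in model (\ref{cov}) however slowly or quickly $\gamma_n\to0$.

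\begin{enumerate}
\item No estimator has a worst-case exponent above $E_r(L)$, even if it is told the values of the spikes (Theorem \ref{thm:lower}).
\item For every $r$ and $L$, an eigenvalue shrinkage estimator attains $E_r(L)$ without that knowledge (Theorem \ref{thm:main}).
\item For $L/r>2$ outside an interval $(a_-,a_+)\approx(2.552,3.493)$, it suffices to apply
\begin{equation}\label{etaw}
\eta_w(y)=\sign(y)\,\min\Big\{\sqrt{(y^2-4)_+}\,,\ \frac{(|y|-2)_+}{w}\Big\}
\end{equation}
to a slowly growing number of extreme eigenvalues, with $w\in(0,1)$ an explicit function of $L/r$ (Theorem \ref{thm:explicit}). The limits $w=0$ and $w=1$ are the Donoho--Feldman rule and soft thresholding at the bulk edge.
\item The estimator (\ref{DFest}) is strictly suboptimal for $L>a_0r$, and as $L\to\infty$ it loses a factor of at least $(3+\sqrt5)/2$ in the exponent. Applying $\eta_0$ to all eigenvalues gives exponent zero (Theorem \ref{thm:DF}).
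\item No estimator is optimal at every level (Theorem \ref{thm:agnostic}). Donoho and Feldman showed that one need not commit to an asymptotic framework; one does have to commit to a confidence level.
\end{enumerate}

\subsection{Scope}

In \cite{DF}, the Frobenius norm is applied to five different pivots. If any one of these losses is $O(\sqrt{\gamma_n})$, then $\|\widehat\Sigma-I\|=O(\sqrt{\gamma_n})$ and all five agree up to a factor $1+o(1)$. Our proofs are unaffected by replacing $L$ with $L+o(1)$, so they cover all five. We do not treat operator or nuclear norm loss. The Wigner matrix in \cite{DF} has equal variances on and off the diagonal; ours is the orthogonally invariant version, which is the one that arises from (\ref{cov}).

\section{The Framework and Its Large Deviations}\label{sec2}

Limits are taken as $n\to\infty$ along a fixed sequence $p=p_n\to\infty$. In model (\ref{cov}) we require $\gamma_n\to0$; in model (\ref{wig}), $n$ is only an index. We write $\|\cdot\|$ for the operator norm. An \emph{estimator} is any sequence of possibly randomized, symmetric-matrix-valued functions of $Y$. Since $S$ is sufficient, this includes all procedures based on $x_1,\dots,x_n$.

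\begin{definition}
Let $\cM_r(M)$ be the set of symmetric $p\times p$ matrices with rank at most $r$ and operator norm at most $M$. The \emph{worst-case exponent} of $\That$ at level $L$ is
\[
\cE_r(\That,L)=\inf_{M>0}\ \liminf_{n\to\infty}\ -\frac4p\log\sup_{\Theta\in\cM_r(M)}\PP_\Theta\big(\|\That-\Theta\|_F^2>L\big).
\]
\end{definition}

Our estimators allow spikes of either sign, while our examples of failure use only nonnegative spikes. Every result therefore remains true if $\cM_r(M)$ is restricted to positive semidefinite matrices.

\subsection{Cost Functions}

The cost of a spurious outlier at $\lambda=\ell+1/\ell$, $\ell\ge1$, is
\[
F(\lambda)=2\int_2^\lambda\eta_0(x)\,dx=\ell^2-\ell^{-2}-4\log\ell .
\]
Define
\[
g(m)=\begin{cases}-m^2-2\log m&0<m\le1\\ 3-4m&m\ge1\end{cases},\qquad
z(m)=-\frac{g'(m)}2=\begin{cases}m+1/m&0<m\le1\\ 2&m\ge1\end{cases}.
\]
Note that $z\ge2$ and $g(m)=H(m^2)-m^2-2\log m$. For $0\le t<\theta$ and $\lambda\ge2$, put
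\begin{equation}\label{defI}
K(\theta,t)=\theta^2+2\log\theta+g(\theta-t),\qquad I(\theta,t,\lambda)=F(\lambda)+K(\theta,t)-2t\lambda .
\end{equation}
We also allow $\theta=t=0$, with $K(0,0)=0$. We call $(\theta,t,\lambda)$ a \emph{block}. It describes a spike $\theta uu'$ and an empirical eigenpair $(\lambda,v)$ with $\theta\langle u,v\rangle^2=t$. Finally, let
\[
A(\theta,\mu)=\min_t\big[K(\theta,t)-2t\mu\big],\qquad \theta,\mu\ge0.
\]
This function is nonincreasing and $2\theta$-Lipschitz in $\mu$.

\begin{lemma}\label{lem:basic}
(a) For $\mu\le2$, $A(\theta,\mu)=K(\theta,0)=H(\theta^2)$. (b) For $\theta\le1$, $A(\theta,\mu)\ge A(1,\mu)$. (c) $I\ge0$, with equality at $(\theta,\theta-1/\theta,\theta+1/\theta)$ for every $\theta\ge1$.
\end{lemma}

\begin{proof}
The $t$-derivative of $K-2t\mu$ is $2(z(\theta-t)-\mu)$, which gives (a). For $\mu\ge2$, let $G\in(0,1]$ solve $G+1/G=\mu$. The minimum is attained at $t=(\theta-G)_+$, so
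\begin{equation}\label{Aexp}
A(\theta,\mu)=\begin{cases}0&\theta\le G\\ \theta^2-2\theta\mu+2+2\log(\theta/G)+G^2&\theta\ge G\end{cases}.
\end{equation}
On $[G,1]$ we have $\partial_\theta A=2(\theta+1/\theta-\mu)\le0$, giving (b). For $\theta\ge1$, the function $\mu\mapsto F(\mu)+A(\theta,\mu)$ has derivative $2(1/G-\theta)$ and vanishes at $G=1/\theta$. Together with (b), this gives (c).
\end{proof}

\subsection{Random Matrix Inputs}

Under $\PP_0$, the eigenvectors of $Y$ are Haar distributed and independent of its eigenvalues $y_1\ge\dots\ge y_p$. We call a sequence of events \emph{negligible} if its $\PP_0$-probability is eventually below $e^{-Cp}$ for every $C$.

\begin{lemma}\label{lem:null}
The following hold in both models.
\begin{enumerate}
\item[(a)] Uniformly over $\Theta\in\cM_r(M)$, the likelihood ratio $\Lambda_\Theta=d\PP_\Theta/d\PP_0$ satisfies
\[
\log\Lambda_\Theta=\frac p2\tr(\Theta Y)-\frac p4\|\Theta\|_F^2+o(p)(1+\|Y\|),\qquad \E_0\Lambda_\Theta^2\le e^{O(p)}.
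\]
\item[(b)] For each weak neighborhood of the semicircle law, the event that the spectral measure of $Y$ lies outside it is negligible.
\item[(c)] Under $\PP_0$, for fixed $N$, the $N$ largest and $N$ smallest eigenvalues jointly obey a large deviation principle with speed $p/4$ and good rate function $\sum_iF(|y_i|)$. The rate is infinite unless the values are ordered, with the largest $N$ at least $2$ and the smallest $N$ at most $-2$.
\end{enumerate}
\end{lemma}

For the GOE, (a) is a direct calculation, (b) follows from Ben Arous and Guionnet \cite{BAG}, and (c) is contained in \cite{GH}. Appendix \ref{app} transfers these facts to model (\ref{cov}).

\begin{theorem}[Guionnet and Husson \cite{GH}]\label{thm:GH}
Let $X=X_n$ be deterministic symmetric $p\times p$ matrices of bounded norm whose spectral measures tend to the semicircle law, and let $\Theta=\Theta_n\in\cM_r(M)$. Pair the $j$-th largest positive spike with the $j$-th largest eigenvalue of $X$, and the $j$-th smallest negative spike with the $j$-th smallest. If $\mu_i$ is the eigenvalue paired with $\theta_i$, then, for Haar measure on the orthogonal group,
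\[
-\frac4p\log\int\exp\Big\{\frac p2\tr(\Theta OXO')-\frac p4\|\Theta\|_F^2\Big\}\,dO=\sum_iA(|\theta_i|,|\mu_i|)+o(1).
\]
\end{theorem}

Formula (\ref{Aexp}) is the formula of \cite{GH} specialized to the semicircle law, for which $\int\log(\mu-x)$ equals $G^2/2-\log G$. The result is stated there for fixed spikes and convergent extreme eigenvalues. Passing to subsequences gives the form above. It also shows that the $o(1)$ is uniform over families of $X$ that satisfy the hypotheses uniformly.

\section{A Lower Bound for All Estimators}

\subsection{The Cheapest Blocks}

If an estimator puts weight $\eta$ on $vv'$, the block $(\theta,t,\lambda)$ contributes $\theta^2-2\eta t+\eta^2$ to its squared loss. This is at least $\theta^2-t^2$. Since $\partial_\lambda I=2(\eta_0(\lambda)-t)$, the cheapest eigenvalue for given $(\theta,t)$ is $\lambda=\sqrt{t^2+4}$. The cost of an unavoidable loss $x$ is therefore described by
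\[
f_x(t)=I\big(\sqrt{x+t^2},\ t,\ \sqrt{t^2+4}\,\big),\qquad t\ge0.
\]
The two ends of this curve are the two mechanisms of the Introduction. Nothing in between is cheaper.

\begin{lemma}\label{lem:curve}
For $x\ge2$, $f_x(0)=H(x)$, $\lim_{t\to\infty}f_x(t)=T(x)$, and $\inf_tf_x(t)=E_1(x)$.
\end{lemma}

\begin{proof}
Write $\theta=\sqrt{x+t^2}$, $m=\theta-t$, $t=\ell-1/\ell$, and $\lambda=\ell+1/\ell$. The value at zero is Lemma \ref{lem:basic}(a). As $t$ increases, $m$ decreases, and $m\sim x/(2t)$. Since $F(\lambda)=t\lambda-4\log\ell$, for large $t$ we have
\[
f_x(t)=\theta^2-t\lambda-m^2+2\log\frac{\theta}{m\ell^2}\longrightarrow x-2-2\log(x/2).
\]
For $x=2$ the last claim follows from $I\ge0$. For $x>2$ it suffices to show that if $f_x'(t)\le0$ at some $t>0$, then $f_x'<0$ at all later points. As $\partial_\lambda I=0$ along the curve,
\[
\tfrac12f_x'(t)=t+\frac t{\theta^2}+\frac{m\,z(m)}\theta-\lambda .
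\]
This is continuous, so we may check the property separately on $\{m\ge1\}$ and $\{m\le1\}$.

Where $m\ge1$,
\[
\tfrac12f_x'(t)=t\Big[\Big(1-\frac1\theta\Big)^2-\frac t{\lambda+2}\Big].
\]
The two terms in brackets have logarithmic derivatives $2t/(\theta^2(\theta-1))$ and $2/(t\lambda)$. The first is smaller, because $\theta\ge t+1$ gives $t^2\lambda<t^2(t+2)<t(t+1)^2\le\theta^2(\theta-1)$. Their ratio thus decreases strictly, as required.

Where $m\le1$, put $s=m/\theta\in(0,1)$ and $P=m\theta$. Then $s$ decreases in $t$, and $P=x/(2-s)>1$. We have $\frac12f_x'=t+c-\lambda$ with $c=(2+s(P-1))/\theta$. Using $t=\theta(1-s)$ and $\theta^{-2}=s/P$,
\[
(t+c)^2-\lambda^2=\frac{s(P-1)}P\Big[s^2(P-1)-2(1-s)(2-P)\Big].
\]
The bracket is positive when $P\ge2$. When $P<2$ it is strictly increasing in $s$, since $P$ is. Once it is nonpositive, it is therefore negative for all larger $t$.
\end{proof}

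\subsection{Realizing a Configuration}

We next show that, at the cost of a collection of blocks, any estimator can be made to incur their loss. The point is that eigenvectors in a narrow part of the bulk can be rotated among themselves with almost no change in likelihood.

\begin{lemma}\label{lem:realize}
Fix $\lambda_1\ge\dots\ge\lambda_N\ge2$. There are events $\cA_n$, on which $y_i=\lambda_i+o(1)$ for $i\le N$, with the following property. Let $(\theta_i,t_i,\lambda_i)_{i=1}^N$ be blocks with at most $r$ of the $\theta_i$ nonzero, and put $\Tbar=\sum_it_iv_iv_i'$. Let $\|\That\|_F$ be bounded on $\cA_n$. Let $\cB_n\subset\cA_n$ be events, determined by $(Y,\That)$, with $\PP_0(\cB_n)\ge\PP_0(\cA_n)/2$. Then for every $\varepsilon>0$ there are matrices $\Theta=\Theta_n$ with spikes $(\theta_i)$ such that
\[
\PP_\Theta\Big(\cB_n,\ \|\That-\Theta\|_F^2>\|\That-\Tbar\|_F^2+\sum_i(\theta_i^2-t_i^2)-\varepsilon\Big)\ge\exp\Big\{-\frac p4\Big(\sum_iI(\theta_i,t_i,\lambda_i)+o(1)\Big)\Big\}.
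\]
\end{lemma}

\begin{proof}
Let $\cA_n$ be the event that $|y_i-\lambda_i|<\varepsilon_n$ for $i\le N$, all other eigenvalues have modulus below $2+\varepsilon_n$, and the spectral measure is within L\'evy distance $\varepsilon_n$ of the semicircle law. If $\varepsilon_n\to0$ slowly enough, Lemma \ref{lem:null} gives
\begin{equation}\label{PA}
\PP_0(\cA_n)\ge\exp\Big\{-\frac p4\Big(\sum_iF(\lambda_i)+o(1)\Big)\Big\}.
\end{equation}
Take $\Theta=\sum_i\theta_iu_iu_i'$, where $U=(u_1,\dots,u_N)$ is a uniformly random orthonormal frame. Fix $Y\in\cA_n$ and the value of $\That$, and work in the eigenbasis of $Y$. All estimates below are uniform in these choices.

Let $U_1$ be the top $N\times N$ block of $U$. Its density is proportional to $\det(I-U_1'U_1)^{(p-2N-1)/2}$ on $\{\|U_1\|<1\}$, with a normalizing factor bounded below. The remaining block is $O(I-U_1'U_1)^{1/2}$, where $O=(o_1,\dots,o_N)$ is an independent uniform frame in $\mathbb R^{p-N}$. For small $\delta>0$, let $\mathcal U$ be the set of $U$ for which $U_1$ is within $\delta$ of $\operatorname{diag}(\sqrt{t_i/\theta_i})$, where $0/0=0$. Put $m_i=\theta_i-t_i$ and $X=\operatorname{diag}(y_{N+1},\dots,y_p)$. On $\mathcal U$,
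\[
\tr(\Theta Y)=\sum_it_i\lambda_i+\sum_im_i\,o_i'Xo_i+O(\delta)+o(1).
\]
The measure of $\mathcal U$ is at least $e^{-O(\delta p)-o(p)}\prod_{\theta_i>0}(m_i/\theta_i)^{p/2}$. By Theorem \ref{thm:GH} and Lemma \ref{lem:basic}(a),
\[
\E\exp\Big\{\frac p2\sum_im_i\,o_i'Xo_i\Big\}=\exp\Big\{\frac p4\sum_i\big(m_i^2-H(m_i^2)\big)+o(p)\Big\}.
\]
Combining these with Lemma \ref{lem:null}(a),
\begin{equation}\label{restricted}
\int_{\mathcal U}\Lambda_\Theta(Y)\,dU\ge\exp\Big\{-\frac p4\Big(\sum_i\big[K(\theta_i,t_i)-2t_i\lambda_i\big]+O(\delta)+o(1)\Big)\Big\}.
\end{equation}

Cut $[-2,2]$ into finitely many intervals of length at most $\delta$, and group each index $j>N$ by the interval nearest to $y_j$. Each group has at least $c_\delta p$ members. Let $Q$ fix the first $N$ coordinates and act on the groups by independent Haar orthogonal matrices. The map $U\mapsto QU$ preserves $dU$ and $\mathcal U$. It changes $\log\Lambda_\Theta$ by $O(\delta p)+o(p)$, since $\|Q'YQ-Y\|=O(\delta)$.

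The average $\E_Q[Q\Theta Q']$ is block diagonal. Its top block is within $O(\delta)$ of $\operatorname{diag}(t_i)$. Its other blocks are multiples of the identity with bounded trace, so their Frobenius norm is $o(1)$. Hence, for $U\in\mathcal U$,
\[
\E_Q\|\That-Q\Theta Q'\|_F^2=\|\That-\Tbar\|_F^2+\sum_i(\theta_i^2-t_i^2)+O(\delta)+o(1).
\]
The loss is bounded, so it exceeds its mean minus $\varepsilon/2$ with $Q$-probability bounded away from zero. For small $\delta$, (\ref{restricted}) therefore remains true when the integral is restricted to those $U$ that satisfy the loss inequality in the lemma. Integrate over $\cB_n$ under $\PP_0$, use (\ref{PA}), and let $\delta\to0$. This proves the bound on average over $U$, and hence for some $U$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\ge2r$ and $\varepsilon>0$. There are fixed spikes $\theta_1,\dots,\theta_r>0$ such that, for every estimator and all large $n$, some $\Theta$ with these spikes has
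\[
\PP_\Theta\big(\|\That-\Theta\|_F^2>L\big)\ge\exp\{-p(E_r(L)+\varepsilon)/4\}.
\]
In particular, $\cE_r(\That,L)\le E_r(L)$.
\end{theorem}

\begin{proof}
Take a minimizer $(L_i)$ in (\ref{Er}). As $E_1$ is nondecreasing and vanishes on $[0,2]$, we may assume every $L_i\ge2$. Lemma \ref{lem:curve} gives blocks with $\theta_i^2-t_i^2=L_i$ and total cost below $E_r(L)+\varepsilon/2$. Increase one $\theta_i$ slightly, so that $\sum_i(\theta_i^2-t_i^2)>L$ and the cost bound persists. Projecting $\That$ onto the Frobenius ball of radius $(\sum_i\theta_i^2)^{1/2}$ does not increase its loss. Now apply Lemma \ref{lem:realize} with $\cB_n=\cA_n$.
\end{proof}

\section{Optimal Shrinkage at a Given Level}

\subsection{Two Inequalities for a Single Block}

Lemma \ref{lem:curve} bounds the cost of a block in terms of the loss of the ideal weight $\eta=t$. We first show that the bound survives if weights above $\eta_0(\lambda)$ are forbidden. Let
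\[
q_\lambda(t)=\max_{0\le\eta\le\eta_0(\lambda)}(2\eta t-\eta^2).
\]
The maximum is attained at $\eta=\min(t,\eta_0(\lambda))$, and $q_\lambda$ is convex and differentiable.

\begin{lemma}\label{lem:key}
Every block satisfies $I(\theta,t,\lambda)\ge E_1\big(\theta^2-q_\lambda(t)\big)$.
\end{lemma}

\begin{proof}
Put $q=q_\lambda(t)$ and $x=\theta^2-q$. Since $I\ge0$, we may assume $x>2$. If $t\le\eta_0(\lambda)$, then $q=t^2$ and $I\ge f_x(t)\ge E_1(x)$. If $\lambda=2$, then $q=0$ and $I\ge A(\theta,2)=H(x)$.

It remains to treat $t>\eta_0(\lambda)>0$. Keep $\theta$ fixed and follow the path
\[
\lambda(s)=\sqrt{s^2+4},\qquad t(s)=\frac{q+s^2}{2s},\qquad \eta_0(\lambda)\le s\le\sqrt q .
\]
It starts at the given block, and along it $t(s)\ge s$ and $t'(s)=-(t(s)-s)/s$. Since $\partial_tI=2(z-\lambda)$ and $\partial_\lambda I=2(s-t)$, where $z=z(\theta-t)$,
\[
\frac{dI}{ds}=2(t-s)\Big(\frac{\lambda-z}s-\frac s\lambda\Big)=\frac{2(t-s)(4-z\lambda)}{s\lambda}\le0 .
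\]
The final value of $I$ is $f_x(\sqrt q)\ge E_1(x)$.
\end{proof}

For $0\le w<1$, define
\[
B_w(\mu)=\inf_{\theta\ge0}\big[A(\theta,\mu)-w\theta^2\big],\qquad b(w)=\min_{x\ge0}\big[E_1(x)-wx\big].
\]
The function $B_w$ is nonincreasing. By Lemma \ref{lem:basic}, its infimum may be restricted to $\theta\ge1$, and $B_w(2)\ge b(w)$. Recall the shrinker $\eta_w$ of (\ref{etaw}), and let
\[
\mu_w(\lambda)=\lambda-w\eta_w(\lambda)=\max\{2,\lambda-w\eta_0(\lambda)\}.
\]

\begin{lemma}\label{lem:shrinker}
For $0\le w<1$, the function $\mu_w$ is nondecreasing on $[2,\infty)$, and for $\lambda\ge2$,
\begin{align}
F(\lambda)-w\eta_w(\lambda)^2&\ge0,\label{spurious}\\
F(\lambda)-w\eta_w(\lambda)^2+B_w(\mu_w(\lambda))&\ge b(w).\label{genuine}
\end{align}
\end{lemma}

\begin{proof}
The function $\lambda-w\eta_0(\lambda)$ is convex, equals $2$ at $\lambda=2$, and is unbounded. Thus $\mu_w=2$ on an interval $[2,\lambda_w]$, while on $[\lambda_w,\infty)$ it increases and $\eta_w=\eta_0$. By concavity of $\eta_0$, we have $F(\lambda)\ge\eta_0(\lambda)(\lambda-2)\ge w\eta_w(\lambda)^2$, which is (\ref{spurious}).

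For (\ref{genuine}), fix $(\theta,t)$. We must show that
\[
\Phi(\lambda)=I(\theta,t,\lambda)-w\big(\theta^2-2\eta_w(\lambda)t+\eta_w(\lambda)^2\big)\ge b(w).
\]
If $\lambda\le\lambda_w$, this follows from (\ref{spurious}) and $B_w(2)\ge b(w)$. If $\lambda\ge\lambda_w$ and $\eta_0(\lambda)\le t$, the expression in parentheses is $\theta^2-q_\lambda(t)$, and Lemma \ref{lem:key} applies. These cases cover an initial interval of $\lambda$. Beyond it, $\Phi'(\lambda)=2(\eta_0(\lambda)-t)\mu_w'(\lambda)\ge0$.
\end{proof}

Inequality (\ref{spurious}) explains the linear piece of $\eta_w$. Under $\eta_0$, a spurious outlier with weight $s$ adds $s^2$ to the loss at a cost of only $O(s^3)$. Under $\eta_w$, its cost is at least $w$ times the loss it adds.

\subsection{From Inequalities to Estimators}

\begin{definition}
Fix $r$, $L$, and $N\ge r$, and let $\lambda\in[2,\infty)^{2N}$. A \emph{$\kappa$-certificate} at $\lambda$ consists of $w\in[0,1)$ and weights $0\le\eta_i\le\eta_0(\lambda_i)$ such that
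\begin{equation}\label{cert}
wL+\sum_{i=1}^{2N}\big(F(\lambda_i)-w\eta_i^2\big)+\min_{|J|=r}\ \sum_{i\in J}B_w(\lambda_i-w\eta_i)\ge\kappa .
\end{equation}
\end{definition}

Let $\That_{w,N}$ be the estimator that applies $\eta_w$ to the $N$ largest and $N$ smallest eigenvalues of $Y$ and sets the others to zero.

\begin{lemma}\label{lem:cert}
Suppose a $\kappa$-certificate exists for every $N\ge r$ and every $\lambda$. Then some estimator, with the eigenvectors of $Y$ and eigenvalues depending only on the spectrum of $Y$, has $\cE_r(\That,L)\ge\kappa$. If the certificates can all be taken with one value of $w$ and with $\eta_i=\eta_w(\lambda_i)$, then $\That_{w,N_n}$ is such an estimator whenever $N_n\to\infty$ slowly enough.
\end{lemma}

\begin{proof}
Fix $M$ and $\varepsilon>0$. In this proof, relabel the $N$ largest and $N$ smallest eigenpairs as $(y_i,v_i)_{i=1}^{2N}$. Let $\mathcal D$ be the event that $\|Y\|\le R$, the other eigenvalues have modulus at most $2+\varepsilon/M$, and the spectral measure is within $\varepsilon_n$ of the semicircle law. Here $\varepsilon_n\to0$ so slowly that violating the last condition is negligible. Under $\PP_0$, violating the first two costs at least $F(R)$ and $NF(2+\varepsilon/M)$, respectively. By Cauchy--Schwarz and Lemma \ref{lem:null}(a), $\PP_\Theta(\mathcal D^c)^2\le e^{O(p)}\PP_0(\mathcal D^c)$. So there are $R$ and $N_0$ such that, for each fixed $N\ge N_0$, eventually $\PP_\Theta(\mathcal D^c)\le e^{-\kappa p/4}$ for all $\Theta\in\cM_r(M)$.

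Partition $[2,R]^{2N}$ into finitely many cells of small diameter $\delta$. In each cell choose a point $\lambda$ and a certificate $(w,\eta)$. When $(\max(|y_i|,2))_{i\le2N}$ lies in that cell, set
\[
\That=\sum_{i=1}^{2N}\sign(y_i)\,\eta_i\,v_iv_i' ,
\]
and set $\That=0$ if $\|Y\|>R$. Let $\mathcal C$ be the part of $\mathcal D$ corresponding to one cell. Bound the indicator of failure by $\exp\{pw(\|\That-\Theta\|_F^2-L)/4\}$ and change measure. The probability of failing on $\mathcal C$ is at most
\[
\E_0\Big[1_{\mathcal C}\exp\Big\{\frac p2\tr\big(\Theta(Y-w\That)\big)-\frac p4\|\Theta\|_F^2+\frac{pw}4\Big(\|\Theta\|_F^2+\sum_i\eta_i^2-L\Big)+o(p)\Big\}\Big].
\]
Given the spectrum, $Y-w\That$ has Haar eigenvectors and satisfies the hypotheses of Theorem \ref{thm:GH} uniformly on $\mathcal C$. That theorem pairs the spikes with distinct eigenvalues of $Y-w\That$. The eigenvalue with index $i\le2N$ has modulus at most $\max(2,\lambda_i-w\eta_i)+\delta$. Every other eigenvalue has modulus at most $2+\varepsilon/M$.

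Recall that $A$ is nonincreasing and $2M$-Lipschitz in its second argument, and constant in it on $[0,2]$. A spike paired with one of the other eigenvalues may therefore be reassigned to an unused index $i\le2N$, with error at most $2\varepsilon$. If there are fewer than $r$ spikes, add zero spikes at unused indices. The last display is then at most
\[
\PP_0(\mathcal C)\exp\Big\{-\frac p4\Big(wL-w\sum_i\eta_i^2+\min_{|J|=r}\sum_{i\in J}B_w(\lambda_i-w\eta_i)-2r\varepsilon-2rM\delta-o(1)\Big)\Big\}.
\]
By Lemma \ref{lem:null}(c), the cost of $\mathcal C$ is at least $\sum_iF(\lambda_i)-4NR\delta$. Use (\ref{cert}), take $\delta$ small, and sum over cells. For all large $n$,
\begin{equation}\label{upper}
\sup_{\Theta\in\cM_r(M)}\PP_\Theta\big(\|\That-\Theta\|_F^2>L\big)\le\exp\{-p(\kappa-3r\varepsilon)/4\}.
\end{equation}
Under the additional hypothesis, the weights of $\That_{w,N}$ on each cell differ from the certificate's by an amount that tends to zero with $\delta$. The same calculation then gives (\ref{upper}) for $\That_{w,N}$.

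Finally, choose $M(N)\to\infty$ and $\varepsilon(N)\to0$ so slowly that $N\ge N_0(M(N),\varepsilon(N))$ for large $N$. Let $N_n\to\infty$ so slowly that (\ref{upper}) holds at index $n$ with these parameters. The resulting estimator has exponent at least $\kappa$ for every fixed $M$.
\end{proof}

\subsection{The Minimax Exponent}

Since $E_r$ is not convex, no bound that uses a single multiplier $w$ can reach it at every level. We let $w$ depend on the observed spectrum. For a fixed spectrum, the search for the cheapest way to fail turns out to be a convex problem.

\begin{theorem}\label{thm:main}
In both models, for every fixed $r\ge1$ and $L\ge2r$,
\[
\max_{\That}\ \cE_r(\That,L)=E_r(L).
\]
The maximum is over all estimators. It is attained by one that keeps the eigenvectors of $Y$ and modifies its eigenvalues.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lower} and Lemma \ref{lem:cert}, it suffices to find an $E_r(L)$-certificate at each $\lambda$. Relabel so that $\lambda_1\ge\dots\ge\lambda_{2N}$, and consider
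\begin{equation}\label{program}
V=\min\Big\{\sum_{i=1}^rI(\theta_i,t_i,\lambda_i):\ \theta_i\ge1,\ 0\le t_i<\theta_i,\ \sum_{i=1}^r\big(\theta_i^2-q_{\lambda_i}(t_i)\big)\ge L\Big\}.
\end{equation}
Lemma \ref{lem:key} gives $V\ge E_r(L)$.

Use the variables $s_i=\theta_i^2$ and $t_i$. The function $\widetilde g(m)=g(m)+4m-3$ is nonnegative, convex, and nonincreasing, and for $s\ge1$,
\[
I(\sqrt s,t,\lambda)=F(\lambda)+H(s)+\widetilde g(\sqrt s-t)-2t(\lambda-2).
\]
This is convex in $(s,t)$, because $\sqrt s-t$ is concave. It tends to infinity as $s\to\infty$ or $\sqrt s-t\to0$. Thus (\ref{program}) is a convex program and has a minimizer $(s_i^*,t_i^*)$. Its loss constraint can be satisfied strictly. Hence there is a Lagrange multiplier $w\ge0$ such that this point minimizes
\begin{equation}\label{lagr}
wL+\sum_{i=1}^r\Big[I(\sqrt{s_i},t_i,\lambda_i)-ws_i+wq_{\lambda_i}(t_i)\Big]
\end{equation}
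over $s_i\ge1$, $0\le t_i<\sqrt{s_i}$, with minimum value $V$. We must have $w<1$; otherwise (\ref{lagr}) would tend to $-\infty$ as $s_1\to\infty$ with $t_1=0$.

For $i\le r$, set $\eta_i=\min(t_i^*,\eta_0(\lambda_i))$. The tangent to $q_{\lambda_i}$ at $t_i^*$ is $t\mapsto2\eta_it-\eta_i^2$. Replacing each $q_{\lambda_i}$ by its tangent keeps (\ref{lagr}) convex, and changes neither its value nor its gradient at the minimizer. Its minimum is therefore still $V$. By the definition of $B_w$, this says
\[
wL+\sum_{i=1}^r\big[F(\lambda_i)-w\eta_i^2+B_w(\lambda_i-w\eta_i)\big]=V .
\]

For $j>r$, set $\eta_j=\eta_w(\lambda_j)$. These indices contribute nonnegative terms to the first sum in (\ref{cert}), by (\ref{spurious}). Moreover, for $i\le r<j$,
\[
\max(2,\lambda_i-w\eta_i)\ge\mu_w(\lambda_i)\ge\mu_w(\lambda_j)=\lambda_j-w\eta_j .
\]
The minimum in (\ref{cert}) is thus attained at $J=\{1,\dots,r\}$, and (\ref{cert}) holds with $\kappa=V\ge E_r(L)$.
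\end{proof}

\subsection{Closed Forms}

Outside a short window of levels, no optimization is needed. With $\vartheta=1/(1-\sqrt w)$, differentiation gives
\[
\min_x[T(x)-wx]=2\log(1-w),\qquad \min_x[H(x)-wx]=2-2\vartheta+2\log\vartheta,
\]
attained at $x=2/(1-w)$ and $x=\vartheta^2$. The second minimum less the first is $2d(\vartheta)$, where
\[
d(\vartheta)=1-\vartheta+3\log\vartheta-\log(2\vartheta-1),\qquad d'(\vartheta)=-\frac{(\vartheta-1)(2\vartheta-3)}{\vartheta(2\vartheta-1)} .
\]
Since $d(1)=0$ and $d(2)=\log(8/3)-1<0$, the function $d$ changes sign exactly once on $(1,\infty)$, at a point $\vartheta_*\in(3/2,2)$. Numerically $\vartheta_*\approx1.869$. Put
\[
w_*=(1-1/\vartheta_*)^2\approx0.216,\qquad a_-=\frac2{1-w_*}\approx2.552,\qquad a_+=\vartheta_*^2\approx3.493 .
\]

\begin{theorem}\label{thm:explicit}
Let $a=L/r$.
\begin{enumerate}
\item[(a)] If $2<a\le a_-$, then $E_r(L)=rT(a)$. Set $w=1-2/a$.
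\item[(b)] If $a\ge a_+$, then $E_r(L)=rH(a)$. Set $w=(1-a^{-1/2})^2$.
\end{enumerate}
In either case, $\That_{w,N_n}$ attains the minimax exponent when $N_n\to\infty$ slowly enough.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:shrinker}, the weights $\eta_w(\lambda_i)$ always form a certificate with $\kappa=wL+rb(w)$: use (\ref{genuine}) for $i\in J$ and (\ref{spurious}) for the rest. In case (a), $w\le w_*$, so $b(w)=T(a)-wa$ and $\kappa=rT(a)$. In case (b), $w\ge w_*$ and $\kappa=rH(a)$. Lemma \ref{lem:cert} and Theorem \ref{thm:lower} now give
\[
\kappa\le\cE_r(\That_{w,N_n},L)\le E_r(L)\le rE_1(a)\le\kappa .\qedhere
\]
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$L/r$ & Chi-squared rate $T(L/r)$ & Minimax rate $E_r(L)/r$ & Optimal $w$ & Mechanism\\
\hline
2.5 & 0.054 & 0.054 & 1/5 & tangential noise\\
4 & 0.614 & 0.386 & 1/4 & hiding\\
9 & 3.992 & 2.197 & 4/9 & hiding\\
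25 & 17.949 & 11.219 & 16/25 & hiding\\
\hline
\end{tabular}
\caption{{\bf Exponents per spike and optimal tuning.} The entries do not depend on $r$.}
\end{table}

\section{Can the Confidence Level Be Ignored?}

\subsection{Performance of the Rule $\eta_0$}

Besides the rank-aware estimator (\ref{DFest}), Donoho and Feldman mention applying their rule to every eigenvalue, which gives $\eta_0(Y)$. Neither version attains the minimax exponent at high levels.

\begin{theorem}\label{thm:DF}
The following hold, even when all spikes are nonnegative.
\begin{enumerate}
\item[(a)] $\cE_r(\That^{\,r},L)<E_r(L)$ whenever $E_r(L)<rT(L/r)$, and in particular for $L>a_0r$.
\item[(b)] $\limsup_{L\to\infty}\cE_r(\That^{\,r},L)/E_r(L)\le(3-\sqrt5)/2$.
\item[(c)] $\cE_r(\eta_0(Y),L)=0$ for every $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a minimizer in (\ref{Er}) with all $L_i\ge2$. By convexity of $T$, some index has $H(L_i)<T(L_i)$. For that index use the block
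\[
\big(\sqrt{L_i-s^2},\ 0,\ \sqrt{s^2+4}\,\big).
\]
The estimator puts weight $s$ on its eigenvector, so the block still contributes loss $L_i$. Its cost is $H(L_i)-H'(L_i)s^2+O(s^3)$, which is below $H(L_i)$ for small $s>0$. Choose the other blocks from Lemma \ref{lem:curve}, so that the total cost is strictly below $E_r(L)$. Increase one spike slightly and apply Lemma \ref{lem:realize}.

(b) Take $N=r+1$ and $\lambda$ large. Let the first $r-1$ blocks be the zero-cost blocks of Lemma \ref{lem:basic}(c), with eigenvalues above $\lambda$. Let block $r$ be $(0,0,\lambda)$ and block $r+1$ be $(\theta,\theta-1,\lambda)$, where $\theta=\lambda(1+\sqrt5)/2$. The estimator keeps the spurious outlier and discards the genuine one. Lemma \ref{lem:realize} gives a loss above $\lambda^2+\theta^2-5$ at cost
\[
2\lambda^2-2\lambda\theta+\theta^2+O(\lambda)=\frac{3-\sqrt5}2(\lambda^2+\theta^2)+O(\lambda).
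\]
By Theorem \ref{thm:explicit}, $E_r(L)/L\to1$.

(c) Take $\Theta=0$. The estimator fails if $N$ eigenvalues exceed $\sqrt{4+L/N}$. By Lemma \ref{lem:null}(c), this costs $NF(\sqrt{4+L/N})=O(N^{-1/2})$. Let $N\to\infty$.
\end{proof}

\subsection{No Estimator Is Optimal at All Levels}

Our optimal estimators depend on $L$. For heavy-tailed mean estimation, Devroye, Lerasle, Lugosi, and Oliveira \cite{DLLO} showed that dependence on the confidence level is unavoidable. For exact optimality it is unavoidable here too, although the data are Gaussian. The obstruction is a single outlier at $5/2$. High levels require giving it weight at most one, while the level $4r$ requires giving it more.

\begin{theorem}\label{thm:agnostic}
Let $r\ge1$ and $L\ge10^5r$. No estimator has both $\cE_r(\That,4r)=E_r(4r)$ and $\cE_r(\That,L)=E_r(L)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:explicit}, $E_r(4r)=rH(4)$ and $E_r(L)=rH(L/r)$. Project $\That$ onto the Frobenius ball of radius $\sqrt L$, which contains all signals used below. Take the events $\cA_n$ of Lemma \ref{lem:realize} for $\lambda_1=5/2$ and $\lambda_2=\dots=\lambda_r=2$. Note that
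\[
F(5/2)=15/4-4\log2<0.978 .
\]
Split $\cA_n$ according to whether $v_1'\That v_1>1$. Along a subsequence, one of the two parts has at least half the $\PP_0$-probability. We use that part as $\cB_n$.

Suppose it is the part where $v_1'\That v_1>1$. Take $t_i=0$ and $\theta_i^2=x=(L-0.99)/r$ for all $i$. Then $\|\That-\Tbar\|_F^2>1$ on $\cB_n$, so Lemma \ref{lem:realize} gives a loss above $L$. By convexity of $H$, the cost is
\[
F(5/2)+rH(x)\le E_r(L)+0.978-0.99\,(1-x^{-1/2})^2<E_r(L).
\]

Suppose instead that it is the part where $v_1'\That v_1\le1$. Take $(\theta_1,t_1)=(\sqrt7,2)$, and $(\theta_i,t_i)=(2,0)$ for $i>1$. On $\cB_n$ we have $\|\That-\Tbar\|_F^2\ge1$, while $\sum_i(\theta_i^2-t_i^2)=4r-1$. The first block costs
\[
I(\sqrt7,2,5/2)=F(5/2)-3-(\sqrt7-2)^2+2\log\frac{\sqrt7}{\sqrt7-2}<0.382,
\]
and each of the others costs $H(4)=2\log2-1>0.386$. After a slight increase in $\theta_1$, Lemma \ref{lem:realize} gives a loss above $4r$ at a cost strictly below $rH(4)$.
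\end{proof}

\subsection{Almost Sure Loss When $p$ Grows Logarithmically}

The disproportional framework of \cite{DF} includes $p=\log n$. Almost sure limits there are taken along sequences with one dataset for each value of $p$. With a fresh dataset for each $n$, exponentially rare events recur, and $E_r$ determines the best possible almost sure guarantee.

\begin{corollary}
In model (\ref{cov}), let $p_n\sim(4/\kappa)\log n$ with $\kappa>0$. Suppose the datasets and any randomization are independent across $n$. Let $L_\kappa>2r$ solve $E_r(L_\kappa)=\kappa$.
\begin{enumerate}
\item[(a)] If $L>L_\kappa$, some estimator has $\|\That_n-\Theta_n\|_F^2\le L$ eventually almost surely, for every bounded sequence $\Theta_n$ of rank at most $r$.
\item[(b)] If $2r\le L<L_\kappa$, every estimator has $\|\That_n-\Theta_n\|_F^2>L$ infinitely often almost surely, for some sequence $\Theta_n$ with $r$ fixed positive spikes.
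\end{enumerate}
\end{corollary}

\begin{proof}
Here $\exp(-pE_r(L)/4)=n^{-E_r(L)/\kappa+o(1)}$. Apply the first Borel--Cantelli lemma with Theorem \ref{thm:main}, and the second with Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}

For Frobenius loss, fixed rank, and bounded spikes in the Gaussian semicircle limit, the minimax failure exponent is $E_r(L)$. Near the worst-case limiting loss $2r$, the least favorable spikes are very large and parameter counting gives the right answer. At higher levels they have moderate size and hide in the bulk. Eigenvalue shrinkage remains optimal among all estimators at every level, but the best rule depends on the level and approaches soft thresholding as the level grows.

\appendix
\section{Proof of Lemma \ref{lem:null} for the Covariance Model}\label{app}

\begin{proof}[Proof of (a)]
We have $\log\Lambda_\Theta=\frac n2\big[\tr((I-\Sigma^{-1})S)-\log\det\Sigma\big]$. Uniformly on $\cM_r(M)$,
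\[
I-\Sigma^{-1}=\sqrt{\gamma_n}\,\Theta-\gamma_n\Theta^2+O(\gamma_n^{3/2}),\qquad
\log\det\Sigma=\sqrt{\gamma_n}\tr\Theta-\frac{\gamma_n}2\tr\Theta^2+O(\gamma_n^{3/2}),
\]
where the first remainder is measured in nuclear norm. Substituting $S=(1+\gamma_n)I+\sqrt{\gamma_n}\,Y$ gives the expansion, with error $O(p\sqrt{\gamma_n})(1+\|Y\|)$. A Gaussian integral gives $\E_0\Lambda_\Theta^2=\det(I-\gamma_n\Theta^2)^{-n/2}=e^{O(p)}$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
We couple $Y$ under $\PP_0$ with a GOE matrix $W$ so that $\{\|Y-W\|>\varepsilon\}$ is negligible for every $\varepsilon>0$. Both claims then follow from Weyl's inequality and exponential equivalence \cite[Theorem 4.2.13]{DZ}.

By the Bartlett decomposition, $nS=(\sqrt n\,I+D)(\sqrt n\,I+D)'$. Here $D$ is lower triangular with independent entries, standard normal below the diagonal, and $D_{ii}+\sqrt n\sim\chi_{n-i+1}$. Thus
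\[
Y=\frac{D+D'}{\sqrt p}+\sqrt{\gamma_n}\Big(\frac{DD'}p-I\Big).
\]
By the quantile transform, write $D_{ii}=\phi_i(\xi_i)$, with $\phi_i$ increasing and $\xi_i\sim\mathcal N(0,1/2)$ independent. Since $p\to\infty$ and $p=o(n)$, the moderate deviation principle for sums of independent $\chi_1^2$ variables \cite[Theorem 3.7.1]{DZ} gives, for each fixed $x>0$ and uniformly in $i\le p$,
\[
\PP(\pm D_{ii}>x\sqrt p)=\exp\{-p(x^2+o(1))\}.
\]
The variables $\xi_i$ have the same tail exponents. Hence $\phi_i(x\sqrt p)/\sqrt p\to x$ for every $x\ne0$, and by monotonicity the convergence is uniform in $i$ and in bounded $x$. Also, $\PP(\max_i|\xi_i|>C\sqrt p)\le2pe^{-C^2p}$ for every $C$. It follows that $\{\max_i|D_{ii}-\xi_i|>\varepsilon\sqrt p\}$ is negligible.

Let $\widetilde D$ be $D$ with its diagonal replaced by $(\xi_i)$. Then $W=(\widetilde D+\widetilde D')/\sqrt p$ is a GOE matrix. By Jensen's inequality, $\E\|\widetilde D\|$ is at most the expected norm of a full standard Gaussian matrix, which is at most $2\sqrt p$. Gaussian concentration then shows that $\{\|\widetilde D\|>\gamma_n^{-1/8}\sqrt p\}$ is negligible. Off these two negligible events, $\|Y-W\|\le2\varepsilon+O(\gamma_n^{1/4})$.
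\end{proof}

\end{document}
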